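# The Coherence Cost of Low Sidelobes in MIMO Radars With Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of samples that a MIMO radar with matrix completion needs is governed by the coherence of its data matrix. For targets in different range bins, it has been proposed to obtain the lowest coherence by combining flat spatial spectra with low correlation sidelobes. This paper shows that, for short codes and many targets, low sidelobes force the worst-case coherence to be unbounded. We consider half-wavelength uniform linear arrays, $M$ orthogonal waveforms of length $N$, and slow targets with integer delays up to $L$ and spatial frequencies at least $2/M$ apart. Suppose that $L$ is large and the peak range-angle sidelobe is at most $(\log L)^{-5}$. If $L\le M$ and $N$ is a sufficiently large constant multiple of $M$, the best worst-case coherence has order exactly $\log L/\log\log L$. Among codes longer than $L$, the shortest with bounded coherence for up to $K\le M/2$ targets has length of order $M+L+K\log L$. Without the sidelobe constraint, and when $M$ divides $N$, time-division waveforms approach the optimal value $1+L/N$ as the separation in beamwidths grows, uniformly in the number of targets and their delays.**

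***Index Terms*—Coherence, large sieve, matrix completion, multiple-input multiple-output (MIMO) radar, sidelobes, waveform design.**

## I. Introduction

A colocated MIMO radar that observes few targets produces a low-rank data matrix. A MIMO radar with matrix completion (MIMO-MC) exploits this by collecting a random subset of the entries and recovering the others [2]. How many entries it needs depends on the coherence of the matrix [3]. Upper bounds on the coherence have been derived from the array geometry in [4] and, for widely separated antennas, from the waveform autocorrelation in [5].

Sun and Petropulu [1] studied how the transmit waveforms can reduce the coherence. For targets in one range bin, their bound is minimized when each snapshot across the transmit array has a flat spectrum. For delays up to $L$, the benchmark is $1+L/N$, which [1, Corollary 1] obtains by assuming that all correlations at lags $1,\dots,L$ vanish. That assumption places $M(L+1)$ orthonormal vectors in $\mathbb C^{N+L}$, so it needs $N\ge M(L+1)-L$. In the examples of [1], however, $M$, $N$ and $L$ are comparable. Section V of [1] leaves open the design of waveforms that have both the lowest coherence and good correlations.

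We determine, in order of magnitude, how far such a design can go for targets with separated angles.

- Theorem 1 is a lower bound for every orthogonal waveform with low sidelobes. For sidelobes at most $(\log L)^{-5}$, it shows that the worst-case coherence diverges whenever $K\log L/(N+L)$ does.
- Theorem 2 constructs orthogonal waveforms that match this bound when $N$ exceeds a constant multiple of $M+L$. Their sidelobes are $O(\sqrt{\log N/N})$, and no angle grid is assumed. For bounded coherence, a length of order $M+L+K\log L$ thus replaces $ML$.
- Theorem 3 shows that the obstruction comes from the sidelobe constraint. Time-division waveforms, whose range sidelobes are high, approach $1+L/N$ for any number of well-separated targets.

To our knowledge, the earlier MIMO-MC analyses give only upper bounds. In compressive MIMO radar, restricted isometry estimates are known for Gaussian waveforms [6]. It is also known that $n\times P$ matrices cannot have all sets of $K$ columns well conditioned when $n\ll K\log(P/K)$ [7]. This does not imply Theorem 1. Coherence depends only on the span of the echoes, not on their conditioning, and our scenes contain only one echo per direction.

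The lower bound adapts Zhai's method [8] for the central limit theorem in Wasserstein distance. Zhai's estimate needs more summands than dimensions, whereas low sidelobes let us use fewer. We also use the reweighting of Cohen *et al.* [9], and geometrically decaying amplitudes as in sparse regression codes [10]. The construction uses the iterated truncation of Lyubarskii and Vershynin [11].

Section II gives the model. Section III proves the lower bound and Section IV the matching construction. Section V relaxes the sidelobe constraint, and Section VI concludes. Three lemmas are proved in the Appendix.

*Notation:* Our $M$, $L$ and $n=N+L$ are the $M_t$, $N_1$ and $\tilde N$ of [1]. We write $e(s)=e^{-j2\pi s}$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde marks an independent copy, and $\mathcal W$ is the quadratic Wasserstein distance. Symbols introduced in a proof are local to it.

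## II. Background

### A. Matrix Completion

The coherence $\mu(V)$ of an $r$-dimensional subspace $V\subset\mathbb C^n$ [3] is the least number such that

$$|v(t)|^2\le \mu(V)\,\frac rn\,\|v\|^2\quad\text{for all }v\in V\text{ and all }t. \tag{1}$$

It lies in $[1,n/r]$.

Large coherence does cost samples. Let $W$ have row space $V$, and observe its entries independently with probability $p$. Some column $z$ of the polar factor $E$ of $W$ has $\|z\|^2=\mu(V)r/n$. If $W$ minimizes the nuclear norm given the observations, there is a matrix $E+Z$ supported on the observed entries with $\|E+Z\|\le1$ and $E^HZ=0$. Pairing its corresponding column with $z$ gives $\|z\|^2\le\|z_{\rm obs}\|$. By Markov's inequality, this has probability at most $pn/(\mu(V)r)$.

### B. MIMO-MC Radar

We use the model of [1, Section V]. An *orthogonal waveform* is a matrix $S\in\mathbb C^{N\times M}$ with $S^HS=I$. Let $a(\alpha)=(e(m\alpha))_{m=0}^{M-1}$. A target with spatial frequency $\alpha$ and delay $\tau\in\{0,\dots,L\}$ has the unit-norm echo

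$$u_{\tau,\alpha}(t)=M^{-1/2}\,[Sa(\alpha)](t-\tau),\qquad 0\le t<n, \tag{2}$$

where $Sa(\alpha)$ is extended by zero. The flatness condition of [1] says that $|u_{0,\alpha}(t)|^2=1/N$ for all $\alpha$ and $0\le t<N$. We assume throughout that $L\ge1$ and $M\ge4$.

The noise-free data matrix is $W=A_rD\Gamma^T$. The columns of $\Gamma$ are the echoes, $D$ is diagonal and invertible, and $A_r$ is the receive steering matrix. We take a half-wavelength receive array with at least as many antennas as targets. The row space $V$ of $W$ is then the span of the echoes. Its coherence is the quantity bounded in [1, (61)].

A scene is *$\Delta$-separated* if its spatial frequencies are at least $\Delta$ apart modulo one. Its delays are arbitrary. Let $\mu_{K,\Delta}(S)$ be the supremum of $\mu(V)$ over $\Delta$-separated scenes with at most $K$ targets, and let $\mu_\Delta(S)=\max_K\mu_{K,\Delta}(S)$. Removing linearly dependent echoes does not change $V$, so one may restrict to scenes of full rank. A single target shows that $\mu_{K,\Delta}(S)\ge1+L/N$.

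The *peak range-angle sidelobe* is

$$\eta(S)=\max_{\tau\ne\tau'}\ \max_{\alpha,\alpha'}\ |u_{\tau,\alpha}^Hu_{\tau',\alpha'}|. \tag{3}$$

These inner products are the normalized correlations in [1, (57)].

Two facts will be used. If the entries of $\Gamma$ have modulus at most $\gamma$ and its least singular value is $\sigma>0$, the Cauchy–Schwarz inequality gives

$$\mu(V)\le n\gamma^2/\sigma^2. \tag{4}$$

For $\Delta$-separated frequencies, the two-sided large sieve inequality [12] is

$$(M-\Delta^{-1})\|z\|^2\le\Big\|\sum_kz_ka(\alpha_k)\Big\|^2\le(M+\Delta^{-1})\|z\|^2. \tag{5}$$

## III. Coherence of $W$ Under a Sidelobe Constraint

We will find a combination of echoes that has one large sample. A sum of random echoes, phased to add up at one time instant, is close to its mean plus Gaussian noise. Two such sums, on disjoint sets of directions, can be coupled so that the noise cancels and the means add. The following lemma controls one step of the Gaussian approximation.

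*Lemma 1:* Let $Y$ be a centered real random vector with covariance $\Xi$ and $\|Y\|^2\le B$, where $B\ge1$ and $\epsilon=B\|\Xi\|\le1/4$. Let $G\sim\mathcal N(0,I-\Xi)$ be independent of $Y$, and put $y=\langle Y,\tilde Y\rangle$. Then

$$\mathcal W\big(Y+G,\mathcal N(0,I)\big)^2\le C\big(\mathbb E|y|^3e^{|y|}+\epsilon^{3/2}\big). \tag{6}$$

*Theorem 1 (Lower Bound):* There is an absolute constant $c_0>0$ with the following property. Let $1/M\le\Delta\le1/2$, let $K$ be a positive integer, and let $S$ be any orthogonal waveform with $\eta(S)\le(K/n)^5$. Then

$$\mu_{K,\Delta}(S)\ge c_0\min\Big\{\frac1{K\Delta},\ (L+1)^{c_0K/n}\Big\}. \tag{7}$$

*Proof of Theorem 1:* The proof has five parts.

*1) Parameters:* Choose $b=\lfloor M/\lceil M\Delta\rceil\rfloor\ge1/(4\Delta)$ multiples of $1/M$ that are $\Delta$-separated, and call them *directions*. A *cell* is a direction together with a delay. For each delay, the $b$ echoes are orthonormal.

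Put $\mu=\mu_{K,\Delta}(S)$, $x=n/K$, $c_1=10^{-4}$ and

$$T=\min\{b/K,\ (L+1)^{c_1/x}\}.$$

It suffices to prove $\mu\ge cT$. We may assume that $\mu\le b/K$ and, since $\mu\ge1$, that $T$ exceeds a large absolute constant. Then

$$T\le x,\qquad n/b\le x,\qquad x\log T\le c_1\log(L+1),\qquad \log T\le c_1K.$$

In particular, $x$ and $K$ are large, and both $1/(L+1)$ and $1/b$ are at most $x^{-10}$. Define

$$R=T\log T,\quad J=\lfloor K/2\rfloor,\quad \rho=R^{-1/(2J)},\quad \beta=\frac{\rho^2}{1-\rho^2},\quad \theta=\sum_{k=1}^J\rho^k.$$

Since $(\log R)/J\le1/2$, we have

$$\max\Big\{1,\frac K{12\log T}\Big\}\le\beta\le K\le b,\qquad \beta\le\theta\le\frac\rho{1-\rho}\le3\beta. \tag{8}$$

Consequently, $B=64n/\beta$ and $h=nR/\beta$ satisfy

$$B\le\tfrac14\log(L+1),\qquad 4h\le48x^2\log^2x\le x^{9/4}. \tag{9}$$

*2) A Random Echo:* Let avg denote the uniform average over cells. Choose a time $t$ with $\omega=\operatorname{avg}|u(t)|^2\ge1/n$. Draw a cell with density $f=|u(t)|^2/\omega$ relative to the uniform law. One-target scenes give $f\le\mu$.

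Attach a weight $w\in[0,1]$ to each cell. Set $X=w\sqrt\omega\,u/(2u(t))$ if $f\ge1/4$, and $X=0$ otherwise. Then

$$X(t)\ge0,\qquad \|X\|\le1,\qquad f\|X\|^2\le1/4.$$

Regard $X$ as a vector in $\mathbb R^{2n}$, and put $\Lambda=\mathbb EXX^T$ and $\lambda=2/(nR)$. Following [9], choose the weights to maximize their sum subject to

$$X^T(\Lambda+\lambda I)^{-1}X\le8n\quad\text{at every cell}. \tag{10}$$

The feasible set is compact and nonempty. Raising one weight cannot increase the left side at another cell. Hence equality holds in (10) wherever $w<1$. The left side has mean at most $2n$, so $\Pr(w<1)\le1/4$. Also $\Pr(f<1/4)\le1/4$. Therefore

$$\mathbb EX(t)\ge1/(4\sqrt n). \tag{11}$$

Bessel's inequality at each delay gives $\Lambda\preceq I/(4b)$. For every $[0,1]$-valued function $\pi$ of the cell, it follows that

$$\|\mathbb E[\pi X]\|\le1/(2\sqrt b). \tag{12}$$

Write $\alpha$ for the direction of the cell. For even $p\ge2$,

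$$\mathbb E\langle X,\tilde X\rangle^p\le b^{-1}\big(x^{-5(p-2)}+(L+1)^{-1}\big), \tag{13}$$

$$\mathbb E\big[\langle X,\tilde X\rangle^2;\ \alpha=\tilde\alpha\big]\le2x^{-10}/b, \tag{14}$$

$$\mathbb E\big[\|X\|\|\tilde X\|;\ \alpha=\tilde\alpha\big]\le1/b. \tag{15}$$

To see (13) and (14), use $f\|X\|^2\le1$ to pass to uniform averages of $|u^H\tilde u|^p$. Equal delays contribute $1/(b(L+1))$. For unequal delays use $\eta(S)\le x^{-5}$, together with Bessel's inequality in (13). For (15), each direction $\alpha_0$ satisfies $(\mathbb E[\|X\|;\alpha=\alpha_0])^2\le\Pr(\alpha=\alpha_0)/b$ by Cauchy–Schwarz.

Next we split the directions into two classes. Write $\Lambda=\sum_\alpha\Lambda_\alpha$ according to direction. The left side of (14) equals $\sum_\alpha\|\Lambda_\alpha\|_F^2$. By averaging over random signs, there are $s_\alpha=\pm1$ with $\|\sum_\alpha s_\alpha\Lambda_\alpha\|_F^2\le2x^{-10}/b$.

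Let $X^\pm=X\,1\{s_\alpha=\pm1\}$, with mean $m^\pm$ and covariance $\Lambda^\pm$. Then $\Lambda^\pm\preceq\Lambda$ and, by (12),

$$\|\Lambda^\pm-\Lambda/2\|_F\le x^{-5}/\sqrt b. \tag{16}$$

*3) One Gaussian Step:* For $0\le k\le J$, define

$$Q_k=\beta\big(\Lambda/2+\rho^{2k}I/n\big).$$

Then $Q_k\succeq\frac\beta2(\Lambda+\lambda I)\succeq I/h$, and $Q_{k+1}=\rho^2(Q_k+\Lambda/2)$ for $k<J$. We claim that an independent $G_k\sim\mathcal N(0,Q_k)$ satisfies

$$\mathcal W\big(G_k+X^\pm-m^\pm,\ \mathcal N(0,Q_k+\Lambda/2)\big)\le C/\sqrt b. \tag{17}$$

Put $H=(Q_k+\Lambda^\pm)^{-1}$ and apply Lemma 1 to $Y=H^{1/2}(X^\pm-m^\pm)$. By (10), $\|Y\|^2\le B$. Moreover, $\|\Xi\|\le2/\beta$. Hence

$$\epsilon\le B^2/n\le1/4,\qquad \beta\epsilon^{3/2}\le C,\qquad \mathbb Ey^2=\|\Xi\|_F^2\le8n/\beta^2.$$

For even $p$, the moment $\mathbb Ey^p$ is the squared norm of the tensor $\mathbb EY^{\otimes p}$. Since $\|H\|\le h$,

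$$\mathbb Ey^p\le h^p\,\mathbb E\langle X^\pm-m^\pm,\tilde X^\pm-m^\pm\rangle^p\le(4h)^p\,\mathbb E\langle X,\tilde X\rangle^p. \tag{18}$$

The last step uses the Minkowski and Jensen inequalities. With $p=4$, (9) and (13) give

$$\beta\,\mathbb E|y|^3\le\beta\,(\mathbb Ey^2\,\mathbb Ey^4)^{1/2}\le4\sqrt{n/b}\;x^{9/2}x^{-5}\le4.$$

Now take the least even $p\ge4$ with $x^{5(p-2)}\ge L+1$. Then $(4h)^p\le x^{5p/2}\le x^{10}\sqrt{L+1}$, so

$$\Pr(|y|>1)\le\frac{2x^{10}}{b\sqrt{L+1}}.$$

Since $|y|\le B$ and $x\le\log(L+1)$,

$$\beta\,\mathbb E|y|^3e^{|y|}\le4e+2B^3x^{10}(L+1)^{-1/4}\le C.$$

Thus the right side of (6) is at most $C/\beta$. As $\|H^{-1}\|\le2\beta/b$, this proves (17) with $\Lambda^\pm$ in place of $\Lambda/2$.

Finally, centered Gaussians with covariances $Q,Q'\succeq I/h$ are at distance at most $\|Q^{1/2}-Q'^{1/2}\|_F\le\sqrt h\,\|Q-Q'\|_F$. By (9) and (16), changing the covariance costs at most $1/\sqrt b$. This proves (17).

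*4) Cancellation:* Let $P^\pm=\sum_{k=1}^J\rho^kX_k^\pm$, with independent copies $X_k^\pm$ of $X^\pm$. Starting from an independent $Z_0\sim\mathcal N(0,Q_0)$, set

$$Z_{k+1}=\rho\,(Z_k+X^\pm_{J-k}-m^\pm).$$

Adding the same independent vector to two random vectors does not increase $\mathcal W$. By (17), the distances $d_k=\mathcal W(Z_k,\mathcal N(0,Q_k))$ therefore satisfy $d_{k+1}\le\rho(d_k+C/\sqrt b)$. Hence $d_J\le C\beta/\sqrt b$.

We have $Z_J=\rho^JZ_0+P^\pm-\theta m^\pm$ and $\operatorname{tr}Q_0\le3\beta$. It follows that

$$\mathcal W\big(P^\pm-\theta m^\pm,\ \mathcal N(0,Q_J)\big)\le C\big(\beta/\sqrt b+\sqrt{\beta/R}\big).$$

The Gaussian is the same for both signs. Couple the plus sequence to a vector $G\sim\mathcal N(0,Q_J)$ and the minus sequence to $-G$. Each sequence retains its product law. By (8) and (12),

$$\mathbb E\|P^++P^-\|\le C\big(\beta/\sqrt b+\sqrt{\beta/R}\big). \tag{19}$$

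*5) One Target per Direction:* The nonzero terms of $P^+$ and $P^-$ use disjoint directions. Within each sum, keep only the term of largest norm in each direction, breaking ties by index. Let $D^\pm$ be the sum of the discarded terms. Then

$$v=P^++P^--D^+-D^-$$

is a combination of the echoes of a $\Delta$-separated scene with at most $K$ targets.

Each direction is drawn with probability at most $\mu/b$. Given its own cell, a term is therefore discarded with probability at most $J\mu/b\le1/2$. By (11) and (12),

$$\mathbb Ev(t)\ge\frac\theta{8\sqrt n},\qquad \|\mathbb ED^\pm\|\le\frac\theta{\sqrt b}.$$

Let $D_k^\pm$ be the discarded sum when term $k$ is omitted from the start. If $D^\pm-D_k^\pm$ is nonzero, it equals either term $k$ or, when term $k$ is kept, the next largest term in its direction. In both cases it is the smaller of two terms with the same direction, one of which is term $k$. The Efron–Stein inequality [13] and (15) give

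$$\mathbb E\|D^\pm-\mathbb ED^\pm\|^2\le\sum_k\mathbb E\|D^\pm-D^\pm_k\|^2\le\sum_{k\ne l}\frac{\rho^{k+l}}b\le\frac{\theta^2}b.$$

Thus the bound (19) also holds for $\mathbb E\|v\|$.

By (1), every realization satisfies $v(t)\le\sqrt{\mu K/n}\,\|v\|$. Taking expectations and using (8),

$$1\le C\mu\Big(\frac Kb+\frac K{\beta R}\Big)\le\frac{C\mu}T.$$

Hence $\mu\ge cT$. □

*Corollary 1:* Let $L\ge3$, $1/M\le\Delta\le1/2$ and $K\le1/\Delta$. Suppose that $\kappa=K\log(L+1)/n\ge3$. Every orthogonal waveform with $\eta(S)\le(\log L)^{-5}$ satisfies

$$\mu_{K,\Delta}(S)\ge c\,\kappa/\log\kappa. \tag{20}$$

*Proof:* We may assume that $\kappa$ is large. Apply Theorem 1 with $k=\lceil K\log\kappa/(c_0\kappa)\rceil\le K$ in place of $K$. Its hypothesis holds because $k/n\ge1/\log L$. Moreover, $(L+1)^{c_0k/n}\ge\kappa$ and $1/(k\Delta)\ge K/k\ge c\kappa/\log\kappa$. □

*Remarks*

*1) Scope:* Theorem 1 assumes neither flat snapshots nor any lower frame bound for the echoes. It uses the sidelobe condition only on the $b$ chosen directions.

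*2) Rank:* For large $\kappa$, the scene in Corollary 1 has $O(n\log\log L/\log L)$ targets. Its rank is thus $o(n)$ as $L\to\infty$.

## IV. Waveform Design Under a Sidelobe Constraint

### A. Problem Formulation

By (4), we need echoes that have uniformly small entries and are as well conditioned as possible. A block of independent random entries provides the conditioning. The next lemma turns a bound on matrix entries into a bound valid at every angle. The one after it restores exact orthogonality without creating large entries.

*Lemma 2:* There is a matrix $F\in\mathbb C^{M'\times M}$, with $M'\le CM$ and $F^HF=I$, such that $\|Fa(\alpha)\|_1\le C\sqrt M$ for all $\alpha$.

*Lemma 3:* Let $N_0\ge CM'$. Let the real and imaginary parts of the entries of $X\in\mathbb C^{N_0\times M'}$ be independent and uniform on $[-\frac12,\frac12]$. With probability at least $0.9$, there is $Z\in\mathbb C^{2N_0\times M'}$, with entries of modulus at most $C$, such that $X^HX+Z^HZ=17N_0I$.

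### B. Construction

*Theorem 2 (Matching Waveforms):* There is an absolute constant $C_0$ such that, whenever $N\ge C_0(M+L)$, some orthogonal waveform satisfies $\eta(S)\le C_0\sqrt{\log N/N}$ and

$$\mu_{K,2/M}(S)\le C_0\,(L+1)^{C_0K/N}\quad\text{for every }K. \tag{21}$$

*Proof of Theorem 2:* Put $N_0=\lfloor N/3\rfloor$ and take $F,X,Z$ from the lemmas, with $Z=0$ if Lemma 3 fails. Let $\Theta$ be diagonal, with uniform phases $\varepsilon_t$ independent of each other and of $X,Z$. Define

$$S=(17N_0)^{-1/2}\,\Theta\begin{bmatrix}X\\Z\\0\end{bmatrix}F,$$

where the zero block has at most two rows. With probability at least $0.9$, this waveform is orthogonal. By Lemma 2, all entries of all echoes are at most $C/\sqrt N$ in modulus.

*1) Sidelobes:* Given $X$ and $Z$, a correlation at lag $l\ne0$ has the form $\sum_t\gamma_t\varepsilon_t\bar\varepsilon_{t-l}$ with $|\gamma_t|\le C/N$. For fixed $l$, these phase products are independent and uniform. Apply Hoeffding's inequality and a union bound over the lags and an $N^{-2}$-net of frequency pairs. Since $\alpha\mapsto u_{\tau,\alpha}$ is $2\pi M$-Lipschitz, we obtain $\eta(S)\le C\sqrt{\log N/N}$ with probability at least $0.9$.

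*2) A Fixed Combination of Echoes:* Fix $\Theta$, a $2/M$-separated scene and a unit vector $z$. The $d=N_0-L\ge N_0/2$ samples of $\sqrt{17N_0}\,\Gamma z$ at times $L\le t<N_0$ involve only the block $X$. Write them as $\mathcal AX$, where $\mathcal A$ is linear.

The transpose of $\mathcal A$ maps a vector $g$, extended by zero outside this window, to the matrix whose row $s$ is

$$\varepsilon_sM^{-1/2}\Big(F\sum_kz_k\,g(s+\tau_k)\,a(\alpha_k)\Big)^T.$$

By (5), its squared Frobenius norm is at least $\|g\|^2/2$. Hence $\|\mathcal AX\|\ge\|PX\|/\sqrt2$, where $P$ is an orthogonal projection of real rank $2d$.

Ball's theorem [14] states that a section of the unit cube of codimension $m$ has volume at most $2^{m/2}$. Thus $PX$ has density at most $2^d$. A ball of radius $s$ in $\mathbb R^{2d}$ has volume at most $(\pi es^2/d)^d$. Consequently, for every $\delta>0$,

$$\Pr(\|\Gamma z\|\le2\delta)\le(C\delta)^{N_0}. \tag{22}$$

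*3) All Scenes:* Fix the number of targets $K\le M/2$ and $\delta\le1$. Let $p=\lceil16\sqrt{L+1}/\delta\rceil$, and round each frequency down to a multiple of $1/(pM)$. The rounded scene is still $2/M$-separated, as is each scene on the straight path to it.

Differentiate along this path and apply (5) at each delay. Rounding changes $\Gamma$ by at most $8\sqrt{L+1}/p$ in norm, and $\|\Gamma\|\le2\sqrt{L+1}$. Replacing $z$ by a point of a $1/p$-net as well, we change $\Gamma z$ by at most $\delta$ in total.

The number of rounded scenes and net points is at most

$$\binom{pM}K(L+1)^K(3p)^{2K}\le e^M\big(C(L+1)/\delta\big)^{3K}.$$

We have $3K\le N_0/2$. By (22), the probability that some $K$-target scene has $\sigma_{\min}(\Gamma)<\delta$ is at most

$$C^{N_0}(L+1)^{3K}\delta^{N_0/2}.$$

For $\delta=c(L+1)^{-6K/N_0}$ with $c$ small, this is at most $e^{-N_0}$. Summing over $K$, all the required events hold together with positive probability. Inequality (4) then gives (21). □

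### C. Optimal Coherence and Code Length

*Corollary 2:* Let $L$ be sufficiently large, and consider the orthogonal waveforms with $\eta(S)\le(\log L)^{-5}$.

(a) Fix $A\ge2C_0$ and $D\ge2$. If $L\le M$, $2C_0M\le N\le AM$ and $\Delta=D/M$, then

$$\inf_S\ \mu_\Delta(S)=\Theta\Big(\frac{\log L}{\log\log L}\Big)\quad\text{as }L\to\infty, \tag{23}$$

with constants depending only on $A$ and $D$. The lower bound holds for all $M\le N\le AM$.

(b) Let $K\le M/2$ and $L<N$. If $\mu_{K,2/M}(S)\le\mu_0$, then

$$N\ge c(\mu_0)\,(M+L+K\log L),$$

where $c(\mu_0)>0$ depends only on $\mu_0$. Conversely, $N\ge C(M+L+K\log L)$ suffices for some such waveform to have $\mu_{K,2/M}(S)\le C$.

*Proof:* For large $L$, the waveforms of Theorem 2 meet the sidelobe constraint.

The lower bound in (a) is (20) with $K=\lfloor1/\Delta\rfloor$. For the upper bound, consider a full-rank scene with $K$ targets. If $K\le N\log\log L/(2C_0\log(L+1))$, then (21) gives $\mu(V)\le C_0\sqrt{\log L}$. Otherwise use $\mu(V)\le n/K$.

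In (b), inequality (20) bounds $K\log L/n$ in terms of $\mu_0$, while $N\ge M$ and $n\le2N$. The converse follows from (21). □

## V. Performance When the Sidelobe Constraint Is Relaxed

Let $N=qM$. In the *time-division waveform*, antenna $m$ transmits the constant $q^{-1/2}$ at times $qm\le t<q(m+1)$ and is silent otherwise. This waveform is orthogonal and exactly flat.

We analyze it with Montgomery's maximal large sieve [15], a consequence of the Carleson–Hunt theorem. If the $\alpha_k$ are $\Delta$-separated and $g$ is supported on $H$ consecutive integers, then

$$\sum_k\max_{I}\Big|\sum_{s\in I}g(s)e(\alpha_ks)\Big|^2\le C(H+\Delta^{-1})\|g\|^2, \tag{24}$$

where $I$ ranges over intervals.

*Theorem 3 (Time Division):* If $M$ divides $N$ and $C/M\le\Delta\le1/2$, the time-division waveform satisfies, for every $L$,

$$1+\frac LN\le\mu_\Delta(S)\le\Big(1+\frac LN\Big)\Big(1+\frac C{\sqrt{M\Delta}}\Big). \tag{25}$$

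*Proof of Theorem 3:* The lower bound holds for every waveform. For arbitrarily placed intervals $J_k$ of length at most $H$, we have

$$\Big\|\sum_kz_k1_{J_k}e(\alpha_k\,\cdot)\Big\|^2\le C(H+\Delta^{-1})\|z\|^2. \tag{26}$$

Indeed, cut $\mathbb Z$ into blocks of length $H$ and apply the dual of (24) on each. Every $J_k$ meets at most two blocks.

Let $f=\sum_kz_k1_{I_k}e(\alpha_k\,\cdot)$, where each interval $I_k$ has length $M$. Let $\psi$ be the Fejér probability distribution on $\mathbb Z$ whose Fourier transform is $(1-2|\xi|/\Delta)_+$. It satisfies $\psi(y)\le C\min\{\Delta,1/(\Delta y^2)\}$. Form $f_\psi$ by replacing each $1_{I_k}$ with $1_{I_k}*\psi$.

The function $1_{I_k}-1_{I_k+y}$ is a difference of indicators of two intervals of length $|y|$. By (26),

$$\|f-f_\psi\|\le C\|z\|\sum_y\psi(y)\sqrt{|y|+\Delta^{-1}}\le C\Delta^{-1/2}\|z\|.$$

The same estimate for one term gives $\|1_{I_k}*\psi\|\ge\sqrt M-C\Delta^{-1/2}$. The terms of $f_\psi$ have disjoint spectra, so they are orthogonal. Hence

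$$\|f\|\ge(\sqrt M-C\Delta^{-1/2})\|z\|.$$

On each residue class of time modulo $q$, the vector $\sqrt N\,\Gamma z$ has the form of $f$, up to phase changes of the $z_k$. Summing over the classes gives

$$\sigma_{\min}(\Gamma)\ge1-C/\sqrt{M\Delta}. \tag{27}$$

Now apply (4) with $\gamma^2=1/N$. □

*Remarks*

*1) Flatness Alone:* Take $N=M$ and $S=\operatorname{diag}(e^{j\pi t^2/2})$, which is also exactly flat. The echoes $u_{0,0}$ and $u_{1,1/2}$ are proportional where they overlap. Their span contains a nonzero vector supported on two samples, so $\mu(V)\ge n/4$. Thus the limit $1+L/N$ stated after [1, (61)] does not follow from flatness and angular separation alone.

*2) Intermediate Sidelobe Levels:* Let $L\le M$ and $0<\epsilon<1$. Stack $\sqrt\epsilon\,I_M$, then $L$ zero rows, then $\sqrt{1-\epsilon}$ times a diagonal matrix of random phases. The echoes of the two nonzero blocks do not overlap. When $M\Delta\ge C$, (4) and (27) give $\mu_\Delta(S)\le16/\epsilon$. As in Theorem 2, suitable phases give $\eta(S)\le\epsilon+C\sqrt{\log M/M}$.

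For a fixed sidelobe level $\eta$, with $n\Delta$ bounded and $L\to\infty$, Theorem 1 gives a lower bound of order $\eta^{-1/5}$, while this example has order at most $\eta^{-1}$. We do not determine the exact exponent.

## VI. Conclusions

For short orthogonal codes, low range-angle sidelobes are incompatible with bounded coherence over all angle-separated scenes. In the regime of Corollary 2, the best worst-case coherence has order $\log L/\log\log L$, and bounded coherence for $K$ targets requires a code length of order $M+L+K\log L$. Time-division waveforms avoid this cost by giving up range resolution.

The obstruction concerns scenes in which $K$ is at least of order $n/\log L$, and the constants have not been optimized. The snapshot spectra of the matching waveforms are bounded by a constant multiple of the flat level, but are not exactly flat. Whether exactly flat waveforms can attain (23) remains open.

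## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Diagonalize $\Xi$, with eigenvalues $\xi_i\le1/4$. As in [8], a Gaussian integration shows that the chi-square divergence of $Y+G$ from $\mathcal N(0,I)$ satisfies $1+\chi^2=\mathbb Ee^{y+r}$, where

$$r=\sum_i\left[\frac{2\xi_i^2Y_i\tilde Y_i-\xi_i(Y_i^2+\tilde Y_i^2)}{2(1-\xi_i^2)}-\frac12\log(1-\xi_i^2)\right].$$

Put $s=\sum_i\xi_i^2=\mathbb Ey^2\le\epsilon$ and $\gamma=\mathbb E|y|^3e^{|y|}$. We have $|r|\le C\epsilon$. The inequality $-\log(1-z)\le z/(1-z)$ gives $\mathbb Er\le-s/2$. Since $\mathbb Ey=0$, Taylor's formula gives

$$\mathbb Ee^y\le1+s/2+\gamma,\qquad \mathbb E|e^y-1|\le\sqrt s+s/2+\gamma.$$

Therefore

$$\mathbb Ee^{y+r}\le\mathbb Ee^y+\mathbb Er+C\epsilon\,\mathbb E|e^y-1|+C\epsilon^2\,\mathbb Ee^y\le1+C(\gamma+\epsilon^{3/2}).$$

Talagrand's inequality [16] bounds the squared distance $\mathcal W^2$ to the standard Gaussian by twice the relative entropy, which is at most $2\chi^2$. □

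### B. Proof of Lemma 2

We use local Fourier expansions, in the spirit of [17], on windows that shrink toward the ends of the array. Fix a smooth real function $\varphi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varphi(s-i)^2=1$. Put

$$\varphi_i(m)=\varphi\Big(\log\frac{m+1}{M-m}-i\Big)\quad\text{for }-1<m<M,$$

and $\varphi_i=0$ elsewhere. Only indices $|i|\le1+\log M$ matter at the integers. For these, $\varphi_i$ is supported on at most $\ell_i=\lceil CMe^{-|i|}\rceil$ consecutive integers, and $|\varphi_i''|\le C/\ell_i^2$.

Let $Fz$ list the unitary $\ell_i$-point discrete Fourier transforms of the sequences $\varphi_iz$. Then $F^HF=I$ and $M'=\sum_i\ell_i\le CM$. Two summations by parts give

$$\Big|\sum_m\varphi_i(m)e(m\xi)\Big|\le C\ell_i\min\{1,(\ell_i|\xi|)^{-2}\},\qquad|\xi|\le1/2.$$

Thus block $i$ of $Fa(\alpha)$ has $\ell^1$ norm at most $C\sqrt{\ell_i}$. These bounds sum to at most $C\sqrt M$. □

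### C. Proof of Lemma 3

*1) Bounded Representations:* We need a Lipschitz form of the truncation algorithm of [11]. Let $P$ be an orthogonal projection on $\mathbb C^{N_0}$ such that $\|Pg\|\le\|g\|/2$ whenever $g$ has at most $\phi N_0$ nonzero entries. For $r_0$ in the range of $P$ with $\|r_0\|\le\sqrt{N_0}$, obtain $p_s$ by clipping the entries of $r_s$ to modulus $2^{-s}\sqrt{2/\phi}$, and set $r_{s+1}=P(r_s-p_s)$.

By induction, $\|r_s\|\le2^{-s}\sqrt{N_0}$, and at most $\phi N_0/2$ entries are clipped at each step. Both clipping and its residual are 1-Lipschitz. For two inputs, the residuals differ in at most $\phi N_0$ entries, so $\|r_s-r_s'\|\le2^{-s}\|r_0-r_0'\|$. Hence $\Psi(r_0)=\sum_sp_s$ is odd and 2-Lipschitz, with

$$P\Psi(r_0)=r_0,\qquad\|\Psi(r_0)\|_\infty\le2\sqrt{2/\phi}.$$

*2) Sequential Orthogonalization:* We construct $Y\in\mathbb C^{N_0\times M'}$ column by column. Let $x_i,y_i$ be the columns of $X,Y$, and let $X_-,Y_-$ collect the columns before $i$. Call step $i$ *good* if

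- $\|X_-\|\le\sqrt{N_0}$ and $Y_-^HY_-\succeq N_0I$;
- every submatrix of $Y_-$ with at most $\phi N_0$ rows has norm at most $\sqrt{N_0}/2$.

If the step is not good, put $y_i=0$. If it is good, part 1 applies to the projection onto the range of $Y_-$. Draw a fresh vector $\zeta_i$ with independent entries uniform on the circle of radius 3, and put

$$g_i=-Y_-(Y_-^HY_-)^{-1}(X_-^Hx_i+Y_-^H\zeta_i),\qquad y_i=\zeta_i+\Psi(\Pi g_i).$$

Here $\Pi$ projects onto the ball of radius $\sqrt{N_0}/2$, and $g_1=0$. Then $2\sqrt{N_0}\le\|y_i\|\le4\sqrt{N_0}$. If $\Pi g_i=g_i$, we also have

$$X_-^Hx_i+Y_-^Hy_i=0. \tag{28}$$

*3) All Steps Are Good:* We use Gaussian concentration and standard net bounds [18]. The pair $(x_i,\zeta_i)$ is symmetric and is a $C$-Lipschitz image of a standard Gaussian vector. Given the past, $y_i$ is an odd $C$-Lipschitz function of this pair, with $C$ independent of $\phi$. Thus $y_i$ is conditionally centered and subgaussian with an absolute constant.

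It follows that $w^HYz$ is subgaussian for all unit vectors $w,z$. Take a union bound over row sets and nets. With probability at least $0.95$, all submatrices of $Y$ with at most $\phi N_0$ rows have norm at most

$$C\sqrt{M'+\phi N_0\log(e/\phi)}.$$

This is at most $\sqrt{N_0}/2$ if $\phi$ is a small absolute constant and $N_0/M'$ is large.

At a good step, $g_i$ is a linear function of $(x_i,\zeta_i)$ with norm at most $\sqrt2$, and its conditional mean square is at most $10M'$. So $\Pi g_i\ne g_i$ has probability at most $e^{-cN_0}$. Also, $\|X\|\le\sqrt{N_0}$ except with probability $Ce^{-cN_0}$. With probability at least $0.9$, none of these exceptional events occurs.

On that event, suppose the first $i$ steps are good. By (28), the first $i$ columns of $\begin{bmatrix}X\\Y\end{bmatrix}$ are orthogonal, with squared norms in $[4N_0,17N_0]$. The Gram matrix of the first $i$ columns of $Y$ is then at least $3N_0I$, so step $i+1$ is good.

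By induction, $X^HX+Y^HY$ is diagonal with entries at most $17N_0$. To obtain $Z$, place below $Y$ the first $M'$ columns of the $N_0$-point Fourier matrix, each scaled to raise the corresponding diagonal entry to $17N_0$. All entries of $Z$ are bounded by an absolute constant. □
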